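# Tight Bounds for Approximate Path Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Roux proved that every finite arc-labelled digraph without dead ends has a path equilibrium when paths are compared by an E-prefix and subcontinuous strict weak order. This paper measures what is lost when these conditions are weakened. Let $n$ be the number of branching nodes, and compare what each node obtains with its best non-self-crossing path. If a payoff meets the conditions up to an additive error $\varepsilon$, uniformly over prefixes, then the worst-case regret of the best strategy is $\Theta(\varepsilon n)$. With $m\geq2$ memory states per node it falls to $\Theta(\varepsilon(1+\log_{m+1}n))$. For approximately isotone and monotone routing policies the latter bound holds for all $m\geq1$. Finally, for E-prefix strict weak orders without subcontinuity, exactly $1+\lfloor\log_2n\rfloor$ memory states per node are needed in the worst case to lose nothing. All the lower bounds come from explicit examples.

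## 1 Introduction

A path equilibrium chooses one outgoing arc per node so that all nodes obtain optimal paths simultaneously. Le Roux [7] showed that it exists when the preference over paths is an E-prefix and subcontinuous strict weak order. He also showed that a total order violating either condition already fails on a graph with at most two branching nodes. For other exact criteria, see [5,2] in game theory and [10] in network routing.

This paper asks how robust Le Roux's theorem is. Assume that the graphs with at most two branching nodes have equilibria up to an error $\varepsilon$. How large can the error become in other graphs? Ignoring small payoff differences turns a strict weak order into a semiorder [8], whose incomparability relation need not be transitive. So the question concerns the transitivity hypothesis that appears in the sufficient condition of [7] and not in its necessary condition.

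### 1.1 Contribution

A payoff is called *$\varepsilon$-consistent* when it meets approximate versions of the two conditions. Every payoff that passes the above test on small graphs is $\varepsilon$-consistent. The stronger notion of *$\varepsilon$-monotone* payoff corresponds to the routing conditions of [7]. Strategies are generalised into *tables*, which keep up to $m$ entries (memory states) per node. The *regret* of a table is measured against the paths of [7], which do not cross themselves.

Three examples give lower bounds in terms of the number $n$ of branching nodes.

- A line forces a regret $\Omega(\varepsilon n)$ on strategies. Its payoff is $\varepsilon$-consistent and even exactly E-prefix.
- A tree forces a regret $\Omega(\varepsilon(1+\log_{m+1}n))$ on tables. Its payoff is $\varepsilon$-monotone.
- Nested blocks force $1+\lfloor\log_2n\rfloor$ entries on any optimal table, for an E-prefix strict weak order.

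The first two bounds are then shown to be tight up to constant factors, and the third one exactly tight. Moreover, the logarithmic upper bound extends to all $\varepsilon$-consistent payoffs as soon as $m\geq2$. So one bit of memory reduces the worst-case loss from linear to logarithmic.

The closest quantitative work is by Chen, Hathcock, Hershkowitz and Ravi [4]. They merge $k$ given paths with a common target into a tree whose routes switch between the paths $O(\log k)$ times, and they show this optimal with a binary tree. The second example adapts theirs, and Subsection 5.3 adapts their merging rounds. The additional difficulty here is to find paths between which switching is cheap. By the line example, this is impossible in general with non-self-crossing paths. Subsection 5.2 shows that it is enough to let them use each node twice.

### 1.2 Contents

Section 2 defines tables and regret. Section 3 defines the approximate conditions. Section 4 gives the three examples. Section 5 proves the matching upper bounds. Section 6 combines the bounds and applies them to network routing.

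### 1.3 Conventions

The letters $u,v,w$ denote finite words of labels. A *sequence* is an ultimately periodic infinite word of labels, denoted by $\alpha,\beta,\gamma$ or $\xi$.

A *preference* $\prec$ is a binary relation over sequences, where $\alpha\prec\beta$ means that $\beta$ is better. The following terms come from [7]. A *strict weak order* is an asymmetric relation with transitive negation. A preference is *E-prefix* if $u\alpha\prec u\beta$ implies $\alpha\prec\beta$. It is *subcontinuous* if $\alpha\prec u\alpha$ implies $u^\omega\not\prec\alpha$ for non-empty $u$.

## 2 Tables and Regret

This section recalls the graphs and paths of [7], and then relaxes the notions of strategy and equilibrium.

**Definition 1 (Dalograph and path).** A *dalograph* is a finite arc-labelled digraph in which every node has an outgoing arc. A node with several outgoing arcs is *branching*. A *path* is an infinite succession of nodes along arcs, in which all occurrences of a node are followed by the same node.

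So a path visits distinct nodes until it closes a cycle, which it then repeats. Finitely many paths start from each node. A suffix of a path is a path, and two suffixes of one path that start from the same node are equal. In comparisons, a path stands for its sequence of labels.

**Definition 2 (Table).** An *$m$-table* gives each node a set of *entries*, at least one and at most $m$. Each entry at a node $o$ has one successor, which is an entry at a node $o'$ such that $oo'$ is an arc. Following the successors from an entry *induces* a sequence. A *strategy* is a $1$-table.

Each node may choose the entry from which it starts.

**Definition 3 (Optimality and regret).** A table is *optimal* for $\prec$ if every node $o$ has an entry inducing some $\xi$ such that $\xi\not\prec\Gamma$ for all paths $\Gamma$ from $o$.

A *payoff* is a function $f$ from sequences to $\mathbb R\cup\{-\infty\}$. A table has *regret at most $r$* if every node $o$ has an entry inducing some $\xi$ such that $f(\xi)\geq f(\Gamma)-r$ for all paths $\Gamma$ from $o$.

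The equilibria of [7] are the optimal strategies. A strategy has regret at most $r$ exactly when it is an equilibrium for the preference defined by $f(\alpha)<f(\beta)-r$.

## 3 Tolerances

Subsection 3.1 states the approximate conditions and derives them from small dalographs. Subsection 3.2 collects what remains of transitivity.

### 3.1 The Approximate Conditions

The relation below may be read "is almost as good as".

**Definition 4 (Tolerance).** A *tolerance* is a relation $\succeq$ over sequences such that, for all $\alpha,\beta,w$,
$$\alpha\succeq\beta\ \vee\ \beta\succeq\alpha\qquad\text{and}\qquad\alpha\succeq\beta\ \Rightarrow\ w\alpha\succeq w\beta .$$
It is *consistent* if $\alpha\succeq u\alpha$ or $u^\omega\succeq u\alpha$, for all $\alpha$ and non-empty $u$. It is *monotone* if $\alpha\succeq u\alpha$ always holds.

If $\prec$ is an E-prefix strict weak order, then $\not\prec$ is a transitive tolerance. If $\prec$ is also subcontinuous, this tolerance is consistent, because $u^\omega\not\prec\alpha$ implies $u^\omega\not\prec u\alpha$. Payoffs provide non-transitive examples.

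**Definition 5.** For a payoff $f$ and $\varepsilon\geq0$, write $\alpha\succeq_\varepsilon\beta$ if $f(w\alpha)\geq f(w\beta)-\varepsilon$ for all words $w$. The payoff is *$\varepsilon$-consistent* (resp. *$\varepsilon$-monotone*) if $\succeq_\varepsilon$ is a consistent (resp. monotone) tolerance.

The next lemma justifies this definition. Its two graphs are those used for total orders in [7], with incoming chains added.

**Lemma 6.** If every dalograph with at most two branching nodes has a strategy of regret at most $\varepsilon$, then $f$ is $\varepsilon$-consistent.

*Proof.* The relation $\succeq_\varepsilon$ is preserved by adding prefixes, by definition.

Assume that it is not total. Then $f(w\alpha)<f(w\beta)-\varepsilon$ and $f(w'\beta)<f(w'\alpha)-\varepsilon$ for some $\alpha,\beta,w,w'$. Take a node with two exits, namely non-branching paths on fresh nodes labelled $\alpha$ and $\beta$. Add two chains labelled $w$ and $w'$ that lead to this node. Whichever exit is chosen, the first node of one chain loses more than $\varepsilon$.

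Assume that it is not consistent. Then $f(w\alpha)<f(wu\alpha)-\varepsilon$ and $f(w'u^\omega)<f(w'u\alpha)-\varepsilon$ for some $\alpha,u,w,w'$. Take two nodes. Give each an exit labelled $\alpha$, a chain labelled $u$ to the other node, and incoming chains labelled $w$ and $w'$. If one of the two nodes takes its exit, the first node of its $w$-chain loses more than $\varepsilon$. Otherwise the first nodes of the $w'$-chains do. ∎

### 3.2 Chains

Errors are counted through the length of chains of comparisons.

**Definition 7.** Write $\alpha\succeq^k\beta$ if a chain of at most $k$ steps of $\succeq$ leads from $\alpha$ to $\beta$. Otherwise write $\alpha\ll_k\beta$. A sequence $\xi$ is *$k$-optimal at $o$* if $\xi\succeq^k\Gamma$ for all paths $\Gamma$ from $o$. A path or an entry is *$k$-optimal* if its sequence is $k$-optimal at the node where it starts.

The relation $\succeq^k$ is preserved by adding prefixes, which is used freely below. Under $\succeq_\varepsilon$, a table whose entries are $k$-optimal has regret at most $k\varepsilon$.

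The first item of the next lemma says that a large improvement absorbs a smaller error. The other items are the classical covering and king arguments for tournaments [6,9].

**Lemma 8.** Let $\succeq$ be a tolerance and $k\geq1$.

1. If $\alpha\ll_{k+1}\beta$ and $\gamma\succeq^k\beta$, then $\gamma\succeq\alpha$.
2. If $\alpha\ll_2\beta$ and $\alpha\succeq^k\gamma$, then $\beta\succeq^k\gamma$.
3. The relation $\ll_2$ is a strict partial order, and a $2$-optimal path starts from every node.

*Proof.* (1) Otherwise $\alpha\succeq\gamma\succeq^k\beta$.

(2) If $\alpha\succeq\xi$, then $\xi\succeq\beta$ fails, so $\beta\succeq\xi$. Apply this to the first step of the chain.

(3) Irreflexivity is clear. If $\alpha\ll_2\beta\ll_2\gamma$, then $\alpha\succeq^2\gamma$ would contradict (2). Among the paths from a node, a $\ll_2$-maximal one is $2$-optimal. ∎

## 4 Lower Bounds

Each subsection defines one payoff and a family of dalographs without parallel arcs. The first two take $\varepsilon=1$, and other positive values follow by scaling.

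### 4.1 A Line

In the first example, going round a cycle of length two gains at most $1$, but these gains add up along a line.

**Theorem 9.** There is a $1$-consistent, integer-valued payoff $f$ with the following properties.

- The relation $f(\alpha)<f(\beta)$ is an E-prefix strict weak order.
- For every $r\geq1$, some dalograph with $2r+1$ branching nodes has no strategy of regret less than $r$.

*Proof.* The labels are the natural numbers. Call a sequence *alternating* if it ends with $(0c)^\omega$ for some $c>0$. Let
$$f(\alpha_0\alpha_1\dots)=\begin{cases}-1&\text{if the sequence is alternating,}\\ \min_{i\geq0}\,(i+\alpha_i)&\text{otherwise.}\end{cases}$$
Then $f(c\alpha)=\varphi_c(f(\alpha))$, where $\varphi_c(-1)=-1$ and $\varphi_c(y)=\min(c,y+1)$ for $y\geq0$.

Each $\varphi_c$ is non-decreasing, so $f(\alpha)\geq f(\beta)$ implies $\alpha\succeq_0\beta$. This proves the E-prefix property and the totality of $\succeq_1$. Also $\varphi_c(y)\geq0$ and $\varphi_c(y+1)\leq\varphi_c(y)+1$ for $y\geq0$. So $\alpha\succeq_1\beta$ whenever $f(\alpha)\geq0$ and $f(\beta)\leq f(\alpha)+1$.

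For consistency, take $\alpha$ and a non-empty $u$.

- If $\alpha$ is alternating, then $f(u\alpha)=f(\alpha)$.
- If $u^\omega$ is not alternating, then $f(u^\omega)=\min_{i<|u|}(i+u_i)\geq f(u\alpha)$.
- Otherwise $f(\alpha)\geq0$, and $u^\omega$ is $(0c)^\omega$ or $(c0)^\omega$. One of the first two letters of $u$ is then $0$, so $f(u\alpha)\leq1$ and $\alpha\succeq_1u\alpha$.

The dalograph has nodes $x_{-r},\dots,x_r$ and a node $z$ with a loop labelled $0$. Arcs towards $x_0$ are labelled $r$, and the other arcs are labelled $0$. The node $z$ is drawn twice below.
$$z\ \xleftarrow{\,0\,}\ x_{-r}\ \underset{0}{\overset{r}{\rightleftarrows}}\ \cdots\ \underset{0}{\overset{r}{\rightleftarrows}}\ x_0\ \underset{r}{\overset{0}{\rightleftarrows}}\ \cdots\ \underset{r}{\overset{0}{\rightleftarrows}}\ x_r\ \xrightarrow{\,0\,}\ z$$
From either end, the path that crosses the line and enters $z$ reads $r$ times the label $r$, and then $0^\omega$. Its payoff is $r$. If a strategy sends an end directly to $z$, that end obtains $0$. Otherwise the path induced from $x_r$ ends in a cycle of length two, and $x_r$ obtains $-1$. ∎

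### 4.2 A Tree

In the second example, a node receives more conflicting requests than it has entries.

**Theorem 10.** There is a $1$-monotone payoff such that, for all $m,h\geq1$, some dalograph with $((m+1)^h-1)/m$ branching nodes has no $m$-table of regret less than $h$.

*Proof.* The labels are the natural numbers, a copy $\bar\imath$ of each number $i$, and a dummy label $d$. A *fault* is an occurrence of two consecutive labels $\bar\imath j$, where $j$ is a number other than $i$. Let $f$ be minus the number of faults, both for words and for sequences.

Concatenation creates at most one fault, so
$$f(w)+f(\alpha)-1\leq f(w\alpha)\leq f(w)+f(\alpha).$$
Hence $f(\alpha)\geq f(\beta)$ implies $\alpha\succeq_1\beta$. Since $f(\alpha)\geq f(u\alpha)$, the payoff is $1$-monotone.

Take as nodes the words $x$ over $\{0,\dots,m\}$ of length at most $h$, and a node $z$ with a loop labelled $d$. The parent of $xi$ is $x$, and the parent of the empty word is $z$. Let $i$ be the last letter of $x$, or $0$ if $x$ is empty. Join $x$ to its parent by two-arc chains labelled $j\bar\imath$. There is one such chain for each $j\in\{0,\dots,m\}$ if $|x|<h$, and only the chain with $j=0$ if $|x|=h$. The number of branching nodes is as claimed.

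Every $x$ has a fault-free path, obtained by choosing $i$ after each $\bar\imath$. Given an $m$-table, let $\ell(x)$ be the least number of faults induced by an entry at $x$. If $|x|<h$, some $i\in\{0,\dots,m\}$ is the first label of no entry at $x$. Then $\ell(xi)\geq\ell(x)+1$. So $\ell(x)\geq h$ for some $x$ of length $h$. ∎

### 4.3 Nested Blocks

The third example drops subcontinuity altogether.

**Theorem 11.** There is an E-prefix strict weak order such that, for every $h\geq1$, some dalograph with $2^h$ branching nodes has no optimal $h$-table.

*Proof.* The labels are the pairs of positive integers and a dummy label $d$. Sequences that do not end with $d^\omega$ have payoff $0$. For the others, let
$$f(d^\omega)=1,\qquad f(d\alpha)=f(\alpha),\qquad f((i,j)\alpha)=\begin{cases}j&\text{if }f(\alpha)\geq i,\\0&\text{otherwise.}\end{cases}$$
The last two equations hold for all sequences and are non-decreasing in $f(\alpha)$. So $f(\alpha)<f(\beta)$ defines an E-prefix strict weak order.

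The *main nodes* are $0,\dots,2^h-1$. There is also a node $z$ with a loop labelled $d$. For $0\leq j\leq h$, cut the main nodes into $2^j$ equal intervals, the *blocks* of depth $j$. The two halves of a block are *siblings*. Let $B_j(x)$ be the block of depth $j$ that contains $x$, and let $B_{h+1}(x)=\{x\}$.

A *link* is an arc with a given label to a fresh node, followed by an arc labelled $d$. Each main node $x$ has one outgoing link of each *rank* $j\in\{1,\dots,h+1\}$.

- If $x$ is not last in $B_j(x)$, the link is labelled $(j,j)$ and leads to $x+1$.
- If $x$ is last in $B_j(x)$ and $j\geq2$, it is labelled $(j-1,j)$ and leads to the first node of the sibling of $B_{j-1}(x)$.
- If $x$ is last in $B_j(x)$ and $j=1$, it is labelled $(1,1)$ and leads to $z$.

Let $S_j$ be the sibling of $B_j(x)$. From $x$, take the link of rank $h+1$, then run through $S_h,S_{h-1},\dots,S_1$ with links of rank $h,h-1,\dots,1$ respectively, and end in $z$. These blocks are disjoint and avoid $x$, so this is a path. Its payoff is $h+1$, which is the largest possible.

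Consider an optimal table. The *value* of an entry is the payoff that it induces. Every main node has an entry of value $h+1$. An entry of value $i>0$ at a main node uses the link of rank $i$ and eventually reaches $z$.

The following claim is the key step. *For $1\leq j\leq h$, every block $B$ of depth $j-1$ has a half in which every node has an entry of value $j$.*

Among the entries in $B$ of value greater than $j$, take one that reaches $z$ in the fewest steps. Let it sit at $x$ and have value $i$. Its link ends in $B_{i-2}(x)\subseteq B$. By minimality, all later entries in $B$ along its route have value at most $j$. So its link is not labelled $(i,i)$. It is therefore labelled $(i-1,i)$, which forces $i=j+1$. The link thus leads to an entry of value exactly $j$ at the first node of a half of $B$. From there the route follows links labelled $(j,j)$ through that half. Each entry that it meets there has value at least $j$, and hence exactly $j$. This proves the claim.

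Apply the claim to nested blocks for $j=1,\dots,h$. This yields a node with entries of values $1,\dots,h$, in addition to its entry of value $h+1$. ∎

## 5 Upper Bounds

Subsection 5.1 matches the line example. Subsections 5.2 and 5.3 match the tree example, and Subsection 5.4 matches the nested blocks. All statements concern a given tolerance $\succeq$.

### 5.1 Strategies

The plan is that of [7]: find a path that is good among the continuations of each of its prefixes, show that its suffixes are good among all paths, and remove the arcs that it dismisses. Without transitivity, the first step needs a different argument.

Write $\Gamma[i]$ for the suffix of the path $\Gamma=o_0o_1\dots$ that starts at index $i$. A *walk* is a non-empty finite succession of nodes along arcs, in which only the last node may be a repetition. In that case the walk is *looping*.

**Lemma 12.** From every node there is a path $\Gamma=o_0o_1\dots$ such that $\Gamma[i]\succeq^3\Delta[i]$ whenever $o_0\dots o_i$ is a walk and $\Delta$ is a path beginning with it.

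*Proof.* For a walk $x=o_0\dots o_i$, let $C(x)$ be the set of paths beginning with $x$. Within $C(x)$, say that $\Gamma$ *dominates* $\Delta$ if $\Gamma[i]\succeq\Delta[i]$. Starting from the longest walks, define $S(x)\subseteq C(x)$ so that every member of $C(x)$ is dominated by a member of $S(x)$.

If $x$ is looping, let $S(x)$ be the singleton $C(x)$. Otherwise the union of the sets $S(xo')$ has the required property, by prefix addition. Let $S(x)$ be a minimal subset of this union with that property.

Let $\Gamma\in S(x)$. By minimality, $\Gamma$ dominates some $\Gamma'\in C(x)$ that no other member of $S(x)$ dominates. By totality, $\Gamma'$ dominates all those other members. So $\Gamma$ reaches all of $C(x)$ within three dominations. Finally, a member of $S(o_0)$ belongs to $S(x)$ for every walk $x$ with which it begins. ∎

The next lemma is where the linear loss arises.

**Lemma 13.** Let $\succeq$ be consistent, and let the path $\Gamma$ of Lemma 12 visit $b$ branching nodes. Every suffix of $\Gamma$ starting from a branching node is $7b$-optimal.

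*Proof.* Let $o_0,\dots,o_l$ be the distinct nodes of $\Gamma$, in order. Let $\Delta_0$ be a path from a branching node $o_{i_0}$. Given a path $\Delta_j$ from $o_{i_j}$, stop if it avoids $o_0,\dots,o_{i_j-1}$. Otherwise let $o_{i_{j+1}}$ be the first of these nodes that it visits. Let $u_j$ be the word read until then, and let $\Delta_{j+1}$ be the remaining suffix. Let the process stop at $\Delta_k$.

For $j<k$, let $v_j$ be read along $\Gamma$ from $o_{i_{j+1}}$ to $o_{i_j}$. Following $\Gamma$ up to $o_{i_j}$, and then $\Delta_j$ up to $o_{i_{j+1}}$, gives a looping walk. So $\Gamma[i_j]\succeq^3(u_jv_j)^\omega$ by Lemma 12. Either alternative in the definition of consistency now gives
$$\Gamma[i_j]\ \succeq^4\ u_jv_j\Gamma[i_j]\ =\ u_j\Gamma[i_{j+1}].$$
Moreover $o_0\dots o_{i_k-1}\Delta_k$ is a path, so $\Gamma[i_k]\succeq^3\Delta_k$. Altogether $\Gamma[i_0]\succeq^{4k+3}\Delta_0$.

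For $0<j<k$, one of $o_{i_j},\dots,o_{i_{j-1}-1}$ is branching. Otherwise $\Delta_j$ would follow $\Gamma$ back to $o_{i_{j-1}}$. This would close the cycle of $\Delta_0$, and $o_{i_{j+1}}$ would never be visited. These intervals are disjoint and avoid the branching node $o_{i_0}$. So $k\leq b$, and $4k+3\leq7b$. ∎

Induction on the number of branching nodes adds up these losses.

**Theorem 14.** If $\succeq$ is consistent, every dalograph with $n$ branching nodes has a strategy whose entries are all $7n$-optimal.

*Proof.* If $n=0$, each node has only one path. Otherwise take $\Gamma$ from Lemma 12, starting from a branching node, and let it visit $b\geq1$ branching nodes. At the nodes of $\Gamma$, remove the outgoing arcs that $\Gamma$ does not use. The resulting dalograph $g'$ has $n-b$ branching nodes.

Let $\Delta$ be an original path that uses a removed arc. From the first branching node of $\Gamma$ that it visits, replace its suffix by that of $\Gamma$. The result $\Delta'$ visits distinct nodes outside $\Gamma$ and then follows $\Gamma$, so it is a path of $g'$. By Lemma 13, $\Delta'\succeq^{7b}\Delta$. So a strategy with $7(n-b)$-optimal entries in $g'$ has $7n$-optimal entries in the original dalograph. ∎

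For transitive tolerances, this is the existence theorem of [7].

### 5.2 Guides

This subsection replaces the factor $7b$ of Lemma 13 by a constant, at the price of using nodes twice.

**Definition 15 (Guide).** Consider a finite list of *positions*, each sitting at a node. The successor of a position is the next one, and the successor of the last position is some position of the list. The node of each position has an arc to the node of its successor. The list is a *guide from $o$* if its first position sits at $o$ and the following conditions hold.

1. The sequence read from any position is $13$-optimal at its node.
2. If following successors from $p$ to $q$ reads $w$, and $\xi$ is $k$-optimal at the node of $q$, then $w\xi$ is $(k+9)$-optimal at the node of $p$.

So a guide may be entered and left anywhere at constant cost.

**Lemma 16.** If $\succeq$ is consistent, then from every node $o$ there is a guide with at most two positions per node. If $\succeq$ is monotone, there is one with at most one position per node.

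*Proof.* Write $\Gamma^+$ for $\Gamma[1]$. Call *trail* a list $\Gamma_0,\dots,\Gamma_j$ of $6$-optimal paths with distinct first nodes, such that:

- $\Gamma_0$ starts from $o$;
- for $i<j$, the paths $\Gamma_i^+$ and $\Gamma_{i+1}$ start from the same node, and either $\Gamma_i^+=\Gamma_{i+1}$ or $\Gamma_i^+\ll_2\Gamma_{i+1}$;
- if $j>0$, then $\Gamma_{j-1}^+\ll_4\Gamma_j$.

There are finitely many trails, and there is one with $j=0$. Say that a trail is smaller than another if it is a proper prefix of it, or if it is $\ll_2$-smaller at the first index where they differ. This is a strict partial order by Lemma 8(3). Fix a maximal trail $\Gamma_0,\dots,\Gamma_j$.

*Step 1: following the last path.* Let $\Delta_t=\Gamma_j[t]$. Say that $t$ *closes* if, for some $i<j$, the paths $\Gamma_i$ and $\Delta_t$ start from the same node and $\Gamma_i\succeq^2\Delta_t$.

Suppose that some $t$ closes or makes $\Delta_t$ not $6$-optimal, and take the least such $t$. Then $t\geq1$. The paths $\Delta_0,\dots,\Delta_t$ have distinct first nodes, since equal first nodes give equal suffixes. This $t$ must close, as shown next.

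Assume that it does not, so that $\Delta_t$ is not $6$-optimal. If $\Delta_t$ shared its first node with some $\Gamma_i$, then $i<j$ and $\Gamma_i\ll_2\Delta_t$, and Lemma 8(2) would make $\Delta_t$ $6$-optimal. So it shares its first node with no $\Gamma_i$. Let $K$ be a $2$-optimal path from this node. Then $\Delta_t\ll_4K$.

Let $i$ be least such that $\Gamma_i$ shares its first node with some $\Delta_s$ with $s<t$. Consider the list
$$\Gamma_0,\dots,\Gamma_{i-1},\ \Delta_s,\dots,\Delta_{t-1},\ K .$$
Its members are $6$-optimal and have distinct first nodes. If $i=j$, then $s=0$ and the list is a trail that properly extends the fixed one. If $i<j$, then $\Gamma_i\ll_2\Delta_s$ because $s$ does not close. In that case the list is a trail by transitivity of $\ll_2$, and it is again greater than the fixed one. This contradicts maximality.

*Step 2: the positions.* Each position $p$ will carry a $6$-optimal path $\Pi_p$, and sit at the first node of that path. Step 1 leaves two cases.

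*Open case: no $t$ closes, and every $\Delta_t$ is $6$-optimal.* Let $i$ be least such that $\Gamma_i$ shares its first node with some $\Delta_s$. Then $\Gamma_i=\Delta_s$ or $\Gamma_i\ll_2\Delta_s$. The positions carry $\Gamma_0,\dots,\Gamma_{i-1}$ and then the distinct suffixes of $\Delta_s$, which succeed one another as in $\Delta_s$. Each node has at most one position. Whenever $q$ is the successor of $p$, either $\Pi_p^+=\Pi_q$ or $\Pi_p^+\ll_2\Pi_q$.

*Closed case: the least $t$ of Step 1 closes, with an index $i<j$.* The positions carry
$$\Gamma_0,\dots,\Gamma_{j-1},\ \Delta_0,\dots,\Delta_{t-1},$$
and the successor of the last one is the position of $\Gamma_i$. Each node has at most two positions.

*Step 3: errors do not accumulate.* Let $\kappa(p)=3$ for the last $t$ positions of the closed case, and $\kappa(p)=1$ otherwise. If $q$ is the successor of $p$, then
$$\gamma\succeq^{\kappa(q)}\Pi_q\quad\Rightarrow\quad\gamma\succeq^{\kappa(p)}\Pi_p^+ .$$
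Indeed, there are three kinds of steps.

- From $\Gamma_{j-1}$ to $\Delta_0=\Gamma_j$ in the closed case, use Lemma 8(1) with $k=3$.
- From $\Delta_{t-1}$ to $\Gamma_i$ in the closed case, use $\gamma\succeq\Gamma_i\succeq^2\Delta_t$.
- At every other step $\kappa(p)=\kappa(q)$. Either $\Pi_p^+=\Pi_q$, or $\kappa(q)=1$ and Lemma 8(1) applies with $k=1$.

Add the first label of $\Pi_p$ as a prefix, and argue by backward induction. Whenever $w$ is read from a position $p$ to a position $q$, this gives
$$w\Pi_q\succeq^3\Pi_p.\tag{$*$}$$
Since $\Pi_p$ is $6$-optimal, condition 2 of Definition 15 follows.

*Step 4: the infinite sequences.* In the open case, the sequence read from $p$ is $w\Pi_q$ for some suffix $\Pi_q$ of $\Delta_s$. By $(*)$ it is $9$-optimal.

In the closed case, let $u$ be read once round the cycle of positions, starting from $\Delta_0$. Let $\alpha=\Gamma_{j-1}^+$. The last position of this round carries $\Gamma_{j-1}$, so $(*)$ gives $u\alpha\succeq^3\Gamma_j$. Since $\alpha\ll_4\Gamma_j$, the relation $\alpha\succeq u\alpha$ fails. So the closed case cannot occur for a monotone tolerance.

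For a consistent tolerance, it follows that $u^\omega\succeq u\alpha\succeq^3\Gamma_j$. The sequence read from $p$ is $wu^\omega$, where $w$ is read from $p$ to the position of $\Delta_0$. Then $wu^\omega\succeq^4w\Gamma_j\succeq^3\Pi_p$, so this sequence is $13$-optimal. ∎

### 5.3 Merging Guides

Guides are merged in rounds, as paths are in [4]. The standard bound on dominating sets [1] exploits the $m$ available entries.

**Lemma 17.** Let $D\geq1$. Assume that some members of a finite set $A$ are *blocked*, each by at least $D$ other members. There is $A'\subseteq A$ of size at most $(D+1)^{-1/5}|A|$ such that every blocked member outside $A'$ has a blocker in $A'$.

*Proof.* Let $y=\ln(D+1)$. Select each member independently with probability $y/(D+1)$. Then add each blocked member such that neither it nor any of its blockers was selected. The expected size is at most $(1+y)e^{-y}|A|$. Finally $1+y\leq e^{4y/5}$ for $y\geq\ln2$. ∎

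The guides can now be turned into a table.

**Theorem 18.** Assume that $\succeq$ is consistent and $m\geq2$, or that it is monotone and $m\geq1$. Every dalograph with $n\geq1$ branching nodes has an $m$-table whose entries are all $k$-optimal, for some $k\leq13+90\log_{m+1}n$.

*Proof.* Let $A_1$ consist of one guide from each branching node, as given by Lemma 16. Each guide *claims* an initial part of its list of positions, at first empty.

In round $r$, the guides of $A_r$ extend their claims one position at a time, for as long as possible. The constraint is that each node has at most $m$ positions claimed by guides of $A_r$. At the end of the round, a guide that has not claimed all its positions is blocked: the node of its first unclaimed position has $m$ claimed positions. Its blockers are the other guides of $A_r$ that claim a position there.

There are $m$ blockers in the monotone case, and at least $\lceil(m-1)/2\rceil$ otherwise. So Lemma 17 applies with $D=\max(1,\lfloor m/2\rfloor)$. Let $A_{r+1}$ be the subset that it provides. Its members keep their claims. Since $D+1\geq\sqrt{m+1}$, the number $T$ of rounds with $A_r\neq\emptyset$ satisfies
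$$T\leq1+10\log_{m+1}n .$$

The *level* of a node is the last $r$ such that, at the end of round $r$, it has positions claimed by guides of $A_r$. These positions are its entries. Every branching node has a level, because in round 1 its guide either claims a position there or is blocked there.

Let $p$ be an entry of level $r$, and let $q$ be its successor in its guide. This guide is not in $A_{r+1}$, by the definition of the level. If $q$ is claimed at the end of round $r$, then its node has level at least $r$. If not, a blocker in $A_{r+1}$ claims a position at that node, whose level therefore exceeds $r$. So either $q$ is an entry of level $r$, or its node has a higher level. Let the successor of $p$ in the table be $q$ in the first case, and any entry at that node in the second case.

An entry thus follows its guide forever, or until it reaches a node of higher level. By Definition 15 and downward induction, the entries of level $r$ are $(13+9(T-r))$-optimal.

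A node without a level is not branching. Give it one entry, pointing to any entry at the next node. Either it has only one path, or all its paths share a prefix leading to a node with a level. So the same bound holds there. ∎

### 5.4 Without Subcontinuity

The last upper bound repeatedly merges groups of nodes, in the manner of Borůvka's algorithm [3].

**Theorem 19.** For every E-prefix strict weak order, every dalograph with $n\geq1$ branching nodes has an optimal $(1+\lfloor\log_2n\rfloor)$-table.

*Proof.* Let $\succeq$ be the transitive tolerance $\not\prec$, and choose a best path $K_o$ from each node $o$. During the construction an entry may be *open*, that is, without a successor. An entry that reads $w$ and then reaches an open entry at $o$ is said to induce $wK_o$.

Each node has a distinguished *own* entry. The *group* of an open entry $p$ is the set of nodes whose own entries lead to $p$. Groups are disjoint. Two invariants hold between stages:

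- the own entry at each node $o$ induces some $\xi\succeq K_o$;
- each open entry sits at a node of its group.

Initially there are only the own entries. They are open at branching nodes, and elsewhere they point to the own entry of the next node. A stage has two phases.

First, for each open entry $p$, say at $o$, follow $K_o$ while it stays in the group of $p$. Realise this stretch by $p$ and one new entry at each further node of the stretch. If $K_o$ never leaves the group, these entries realise all of $K_o$. Otherwise the last of them points to a new open entry at the first node $y$ outside the group. No induced sequence gets worse, since $K_y$ is at least as good as the suffix of $K_o$ that it replaces.

Second, repeat the following while possible. Take an open entry $p'$ at a node $y$ whose own entry does not lead to $p'$. Redirect the predecessor of $p'$ to the own entry at $y$, and delete $p'$. The sequence of that own entry is unchanged, so again no sequence gets worse. Both invariants hold when this stops.

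Consider a remaining open entry $p'$ at $y$, created from the old open entry $p$. The own entry at $y$ leads to $p'$, necessarily through an old open entry. Since $y$ was outside the group of $p$, the first such entry differs from $p$. So at least two old open entries lead to $p'$, and each stage at least halves the number of open entries. None is left after $1+\lfloor\log_2n\rfloor$ stages, and the table is then optimal.

As groups are disjoint, a stage gives each node at most one additional non-open entry. In the first stage, a path $K_o$ either leaves its group at once or returns to $o$ through non-branching nodes, whose own entries can be reused. So every node has exactly one non-open entry after the first stage, which gives the bound. ∎

## 6 Lower Bounds and Upper Bounds

This section puts the two sides together and then treats routing.

### 6.1 Synthesis

For $\varepsilon>0$, let $R_\varepsilon(n,m)$ be the supremum of the least regret of an $m$-table, over all $\varepsilon$-consistent payoffs and all dalographs with at most $n$ branching nodes. Define $R^{\mathrm{mon}}_\varepsilon(n,m)$ in the same way for $\varepsilon$-monotone payoffs.

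**Theorem 20.** Let $n\geq1$ and $\varepsilon>0$.

1. For strategies,
$$\varepsilon\lfloor(n-1)/2\rfloor\ \leq\ R_\varepsilon(n,1)\ \leq\ 7\varepsilon n .$$
2. For $m\geq2$,
$$\varepsilon\lfloor\log_{m+1}(mn+1)\rfloor\ \leq\ R_\varepsilon(n,m)\ \leq\ \varepsilon(13+90\log_{m+1}n).$$
The same bounds hold for $R^{\mathrm{mon}}_\varepsilon(n,m)$ for all $m\geq1$.
3. The least $m$ such that optimal $m$-tables exist for all E-prefix strict weak orders and all dalographs with at most $n$ branching nodes is $1+\lfloor\log_2n\rfloor$.

*Proof.* Item 1 follows from Theorems 9 and 14. Item 2 follows from Theorems 10 and 18, since monotone tolerances are consistent. Item 3 follows from Theorems 11 and 19. ∎

For total orders, two branching nodes suffice to test equilibrium existence. For semiorders no bounded number does.

**Corollary 21.** For every $k\geq1$, some semiorder has equilibria in all dalographs with at most $k$ branching nodes, but not in some dalograph with $14k+3$ branching nodes.

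*Proof.* Take $f$ from Theorem 9 and the preference $f(\alpha)<f(\beta)-7k$. Apply Theorem 14, and then Theorem 9 with $r=7k+1$. ∎

### 6.2 Application to Network Routing

A *routing problem* is a finite arc-labelled digraph with a target that has no outgoing arc and is reachable from every node. Here a *policy* is a real function $f$ on finite words. A table has regret at most $r$ if every node has an entry whose route reaches the target, with a value at most $r$ below that of the node's best simple route.

For words $v$ and $v'$, write $v\succeq_\varepsilon v'$ if $f(wv)\geq f(wv')-\varepsilon$ for all $w$. Call the policy *$\varepsilon$-monotone* if this relation is total and $v\succeq_\varepsilon uv$ always holds. These are approximate forms of the routing conditions of [7], which correspond to isotonicity and monotonicity in [10].

**Corollary 22.** Let $m,n\geq1$ and $\varepsilon>0$. Over all $\varepsilon$-monotone policies and all routing problems with at most $n$ branching nodes, the worst-case regret of the best $m$-table obeys both bounds of Theorem 20(2).

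*Proof.* Add a loop with a fresh label $d$ at the target. Give a sequence ending with $d^\omega$ the value of the word obtained by erasing $d$. Give the other sequences $-\infty$. This payoff is $\varepsilon$-monotone, so Theorem 18 applies. The resulting entries have finite payoffs, so they reach the target.

For the lower bound, remove the loop at $z$ in Theorem 10, and use $-\varepsilon$ times the number of faults as the policy. ∎

This applies to a positive cost $c$ through $f=-\ln c$. If the two routing conditions hold only up to a factor $\lambda>1$, then the worst-case stretch of routing with one next hop per node is $\lambda^{\Theta(\log n)}$. It is therefore polynomial in $n$ for every fixed $\lambda>1$.

## 7 Conclusion

The existence theorem for path equilibria has no approximate version whose error is independent of the graph. Under the approximate conditions, the worst-case loss is linear in the number of branching nodes. It becomes logarithmic with a second entry per node or with approximate monotonicity, and no fixed number of entries makes it bounded. For E-prefix strict weak orders, subcontinuity can be replaced by $1+\lfloor\log_2n\rfloor$ entries per node, and by no fewer in the worst case.

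Two questions are left open. One is the value of the constants in the first two items of Theorem 20. The other is the benefit of testing all dalographs with at most $k$ branching nodes, when $k$ grows with $n$. By Theorems 9 and 14 and scaling, a payoff that passes this test with error $\varepsilon$ can still force a regret $\Omega(\varepsilon n/k)$ on strategies. This paper does not prove a matching upper bound in terms of $k$.
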